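# On the Privacy Cost of Serving Count-Range Consumers Optimally

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A count-range query asks whether a count lies in a given range. Zeng, Cai, Lu and Naughton proved that no $\epsilon$-differentially private release gives all consumers of such queries their optimal $\epsilon$-private utility. We determine how much more privacy budget this goal requires. Consider pure differential privacy and workloads of at most $m$ ranges over one predicate, each of width at least $w$, and let $N=\min\{m,1/(\epsilon w)\}$. We prove that, as $N\to\infty$, the least budget that suffices for every such workload is

$$\Big(\frac{\pi}{4G}+o(1)\Big)\,\epsilon\ln N ,$$

where $G$ is Catalan's constant. The lower bound holds even for mechanisms that know the consumers in advance. The matching mechanism needs to know only the ranges. In particular, as $\epsilon\to0$, serving all ranges costs $\Theta(\epsilon\log(1/\epsilon))$, while the geometric mechanism needs $\Theta(\sqrt\epsilon)$.

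## 1. INTRODUCTION

A private statistic usually has many consumers, who differ in their beliefs and in the errors they fear. Since they may share their answers, the database must account for the privacy loss of all the answers together. For a count query this causes no conflict. Ghosh et al. [8] showed that one sample of the geometric mechanism can be transformed into an optimal answer for every consumer with a monotone loss.

Zeng et al. [14] studied the same issue for *count-range queries*, which ask whether the count lies between $\theta_1$ and $\theta_2$. For one-sided ranges, they showed that the geometric mechanism remains optimal for all consumers, even if their thresholds differ. For two-sided ranges, they exhibited two consumers whom no $\epsilon$-private mechanism can both serve optimally. They also showed that the geometric mechanism comes within a factor of two of every consumer's optimal error.

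A factor of two is a strong guarantee when the optimal error is small. It says little about a range that is narrow compared with $1/\epsilon$, where the optimal error can be close to that of guessing. We therefore keep the utility requirement exact and ask about privacy. If every consumer must do as well as under her own optimal $\epsilon$-private mechanism, how large must the total privacy budget be? The result of [14] says only that it exceeds $\epsilon$. Answering $m$ consumers independently costs $m\epsilon$. Running the geometric mechanism with less noise costs $\Theta(\sqrt\epsilon)$ for small $\epsilon$, as we will see.

One might hope that a constant multiple of $\epsilon$ is always enough. We prove that it is not. For $\epsilon$ small enough in terms of $m$, we construct $m$ consumers, asking different ranges of the same count, who force a budget of about $\frac{\pi}{4G}\epsilon\ln m$. Here $G=\sum_{k\ge0}(-1)^k/(2k+1)^2$ is Catalan's constant, and $\pi/(4G)\approx0.857$.

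We then show that this bound is tight, including its leading constant. Our mechanism releases a geometric sample together with some slightly biased bits, whose biases are built from square waves of a random frequency. Together, the two bounds give the cost in terms of the number $m$ of ranges and their least width $w$. It grows logarithmically in $m$ until $m$ reaches $1/(\epsilon w)$, after which its leading term stays fixed. When all consumers ask the same range, as in the impossibility result of [14], a budget of $O(\epsilon)$ suffices however many consumers there are.

Section 2 gives the model and states the main theorem. Section 3 proves the lower bound, and Section 4 constructs the mechanism. We review related work in Section 5 and conclude in Section 6.

## 2. PRELIMINARIES

### 2.1 Count-Range Queries and Diff. Privacy

We use the model of [14], writing $e^\epsilon$ for its parameter $\alpha$. A database has $n$ rows. One non-constant predicate is fixed throughout, and the *count* $x\in\{0,\dots,n\}$ is the number of rows that satisfy it. A *range* is a set of integers $I=[\theta_1,\theta_2]$ with $0\le\theta_1<\theta_2\le n$, and its *width* is $\theta_2-\theta_1$. A *workload* is a set of ranges.

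A *count-oriented mechanism* assigns to each count $x$ a distribution $P_x$ on a countable set of outputs. It is *$\eta$-private* if

$$e^{-\eta}P_x(r)\le P_{x+1}(r)\le e^{\eta}P_x(r)$$

for all $x$ and $r$. We call $\eta$ the *budget*. Mechanisms are count-oriented except in Section 3.4. Budgets add when independent mechanisms are run together, and post-processing does not increase them [6].

A *transformation* maps each output $r$ to a probability $t(r)\in[0,1]$ of answering *yes*. It *induces* the function $x\mapsto\sum_rP_x(r)t(r)$.

**Definition 1.** *(Legal function [14]): A function $\phi$ from an interval of integers to $[0,1]$ is* legal *if both $\phi$ and $1-\phi$ change by a factor of at most $e^\epsilon$ between consecutive integers.*

Legal functions are exactly the $\epsilon$-private mechanisms with outputs *yes* and *no*. The *margin* of a legal function is $v=\min\{\phi,1-\phi\}$. It satisfies

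$$e^{-\epsilon}v(x)\le v(x\pm1)\le e^\epsilon v(x),\qquad |\phi(x\pm1)-\phi(x)|\le(e^\epsilon-1)v(x). \tag{1}$$

We write $\Delta f(x)=f(x+1)-2f(x)+f(x-1)$ and $a_+=\max\{a,0\}$. The indicator function of the point $y$ is $\mathbf 1_y$.

### 2.2 Utility Model

A consumer has a range $I$, a prior $\rho$ on counts, and an error penalty function $\omega\ge0$. If she receives *yes* with probability $\phi(x)$, her weighted error is

$$err(\phi)=\sum_{x\in I}\omega(x)\rho(x)(1-\phi(x))+\sum_{x\notin I}\omega(x)\rho(x)\phi(x).$$

**Definition 2.** *(Serving): A mechanism* serves *a consumer if some transformation induces a function whose weighted error is at most that of every legal function. It serves a workload if it serves every consumer whose range is in the workload.*

The benchmark is always $\epsilon$-private, whatever the budget of the serving mechanism.

### 2.3 The Privacy Cost

**Definition 3.** *(Privacy cost): Let $m\in\{1,2,\dots,\infty\}$ and let $w\ge1$ be an integer. The cost $\kappa(\epsilon,m,w)$ is the infimum of the budgets $\eta$ with the following property: for every $n$, every workload of at most $m$ ranges, each of width at least $w$, is served by some $\eta$-private mechanism.*

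Throughout, we let

$$N=\max\big\{1,\ \min\{m,\,1/(\epsilon w)\}\big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\epsilon>0$, $m$ and $w$,*

$$\Big|\frac{\kappa(\epsilon,m,w)}{\epsilon}-\frac{\pi}{4G}\ln N\Big|\le C\,(1+\ln N)^{3/4}.$$

Theorem 1 follows from Corollary 1 and Theorem 3 below. For bounded $N$, the lower estimate is just $\kappa\ge0$.

## 3. A LOWER BOUND FOR COUNT-RANGE QUERIES

The goal of this section is the following theorem.

**Theorem 2.** *Let $T\ge4$ be even and let $n\ge Tw$. There are $T$ consumers, with ranges $[jw,(j+1)w]$ for $0\le j<T$ and uniform error penalties, such that every $\eta$-private mechanism serving all of them satisfies*

$$\eta\ \ge\ \frac{\pi}{4G}\,\epsilon\,(\ln T-2)\,e^{-(\eta+\epsilon)wT}.$$

**Corollary 1.** *If $N$ exceeds an absolute constant, then $\kappa(\epsilon,m,w)\ge\frac{\pi}{4G}\,\epsilon\,(\ln N-2\ln\ln N-5)$.*

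*Proof.* Let $T$ be the largest even integer not exceeding $N/\ln^2N$, so that $T\le m$. Consider an $\eta$-private mechanism serving the consumers of Theorem 2. If $\eta>\epsilon\ln N$, the bound holds because $\pi<4G$. Otherwise $(\eta+\epsilon)wT\le2/\ln N$, and the exponential factor is at least $1-2/\ln N$. Since $\ln N-2\ln\ln N-1\le\ln T\le\ln N$, the bound follows. □

We first look at the geometric mechanism, which shows where the difficulty lies.

### 3.1 Discussion on the Geometric Mechanism

The geometric mechanism with budget $\sigma$ outputs $Z=x+X$, where $\Pr[X=z]=\tanh(\sigma/2)\,e^{-\sigma|z|}$ for $z\in\mathbb Z$. Let $\lambda=2\cosh\sigma-2\ge\sigma^2$. For a bounded function $f$ on $\mathbb Z$, define

$$\bar f(x)=\mathbb E f(x+X),\qquad f^\sharp=f-\Delta f/\lambda .$$

The next identity is known [9, 10].

**Lemma 1.** *For every bounded $f$, we have $\overline{f^\sharp}=(\bar f)^\sharp=f$.*

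*Proof.* The mass function $P$ of $X$ satisfies $\Delta P=\lambda P$ away from $0$, and $\Delta P$ sums to zero. Hence $P^\sharp=\mathbf 1_0$. Both operations are convolutions, so they commute and are inverse to each other. □

**Proposition 1.** *If $\cosh\sigma\ge e^\epsilon$, the geometric mechanism serves every consumer. Conversely, if $n\ge3$ and it serves the range $[1,2]$, then $\lambda\ge(1-e^{-\epsilon})/2$. Hence the budget it needs to serve all ranges is $\Theta(\sqrt\epsilon)$ as $\epsilon\to0$.*

*Proof.* Extend a legal $\phi$ to $\mathbb Z$ by repeating its end values. If $\cosh\sigma\ge e^\epsilon$, then (1) gives $|\Delta\phi|\le2(e^\epsilon-1)v\le\lambda v$. So $\phi^\sharp$ takes values in $[0,1]$, and as a transformation it induces $\phi$.

For the converse, take uniform penalties and a uniform prior on $\{0,1,2,3\}$. This consumer wants to maximize

$$\phi(1)+\phi(2)-\phi(0)-\phi(3)=-\Delta\phi(1)-\Delta\phi(2).$$

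The legal values $\frac12(e^{-\epsilon},1,1,e^{-\epsilon})$ achieve $1-e^{-\epsilon}$. An induced function $\bar t$ has $|\Delta\bar t|=\lambda|\bar t-t|\le\lambda$ by Lemma 1, so it achieves at most $2\lambda$. □

The converse also covers the range-restricted geometric mechanism, which is a post-processing of $Z$. The obstacle is that the consumer needs a *corner*, where the slope of $\phi$ changes sign abruptly. If consumer $j$ has her corner at $j$, her slope at $i$ has the sign of $j-i$. We will test these slopes against a kernel that behaves like $1/(j-i)$.

### 3.2 A Kernel Inequality

For a real function $f$ of period $2\pi$, the *conjugate function* is

$$\tilde f(y)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}f(x)\cot\frac{y-x}{2}\,dx .$$

The next inequality belongs to classical analysis; see [1, 3] for its constant. We include a proof for convenience.

**Lemma 2.** *If $f$ is a step function with mean zero and $|f|\le1$, then $\frac1{2\pi}\int_0^{2\pi}|\tilde f|\le8G/\pi^2$.*

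*Proof.* Let $\Phi$ be the analytic function on the unit disc whose real part is the Poisson integral of $f$, with $\Phi(0)=0$. Its radial limits are $f+\mathrm i\tilde f$ almost everywhere, and $|\mathrm{Re}\,\Phi|<1$. The map $\Psi(z)=\frac4\pi\arctan z$ takes the disc conformally onto the strip $|\mathrm{Re}\,z|<1$. So $\Phi=\Psi\circ\chi$ for an analytic self-map $\chi$ of the disc with $\chi(0)=0$.

Littlewood's subordination theorem [5, Section 1.5] says that composing a subharmonic function with such a $\chi$ does not increase its mean over any circle $|z|=r<1$. We apply it to $|\mathrm{Im}\,\Psi|$. The value

$$\mathrm{Im}\,\Psi(re^{\mathrm i\theta})=\frac4\pi\sum_{k\ge0}\frac{(-1)^kr^{2k+1}\sin((2k+1)\theta)}{2k+1}$$

has the sign of $\sin\theta$. Its mean absolute value is therefore $\frac8{\pi^2}\sum_k(-1)^kr^{2k+1}/(2k+1)^2$. Let $r\to1$ and apply Fatou's lemma. □

A *random partition of length $\ell$* cuts $\mathbb Z$ into blocks of $\ell$ consecutive integers at a uniformly random offset. A set of diameter $d$ lies within one block with probability $(1-d/\ell)_+$.

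**Lemma 3.** *Let $T\ge4$ be even. There is an odd function $k:\mathbb Z\to\mathbb R$ with $k(1)>0$ and $k(1)\ge k(2)\ge\dots\ge0$ such that, with $i$ and $j$ ranging over $\{0,\dots,T-1\}$,*

$$\sum_{i,j}k(j-i)\,s_ig_j\le\frac{8G}{\pi^2}\,T\quad\text{for all } s,g\in[-1,1]^T, \tag{2}$$

$$\sum_{i,j}|k(j-i)|\ge\frac{2T}{\pi}(\ln T-2). \tag{3}$$

*Proof.* Let $k_0(0)=0$, and for $0<|d|<T$ let

$$k_0(d)=\frac1T\int_0^1\!\!\int_0^1\frac{dx\,dy}{\sin(\pi(d+y-x)/T)} .$$

These integrals converge, and $k_0$ is odd.

Given $s$, let $f$ equal $s_i$ on the arc $A_i=[\pi i/T,\pi(i+1)/T)$, and extend it by $f(x+\pi)=-f(x)$. The identity $\cot u+\tan u=2/\sin2u$ gives

$$\tilde f(y)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{f(x)}{\sin(y-x)}\,dx .$$

Thus the average of $\tilde f$ over $A_j$ is $\sum_ik_0(j-i)s_i$, where the term $i=j$ vanishes by antisymmetry. Since $|\tilde f|$ has period $\pi$, Lemma 2 shows that (2) holds for $k_0$.

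Define $k(d)=k_0(d)(1-2|d|/T)$ for $|d|<T/2$, and $k(d)=0$ otherwise. Take a random partition of length $T/2$ and give its blocks independent uniform signs. If $\zeta_i$ is the sign of the block of $i$, then $k(j-i)=k_0(j-i)\,\mathbb E\,\zeta_i\zeta_j$. Applying (2) for $k_0$ to $(\zeta_is_i)$ and $(\zeta_jg_j)$ and averaging proves (2) for $k$.

For $1\le d<T/2$, the argument of the sine lies in $[0,\pi/2]$. So $k_0$, and hence $k$, is positive and nonincreasing there. Moreover, $k_0(d)\ge1/(\pi d)$ there, by $\sin u\le u$ and Jensen's inequality. Therefore

$$\sum_{i,j}|k(j-i)|\ge\frac{2T}\pi\sum_{d=1}^{T/2}\frac{(1-d/T)(1-2d/T)}{d}\ge\frac{2T}{\pi}\Big(\sum_{d=1}^{T/2}\frac1d-\frac32\Big).$$

The harmonic sum is at least $\ln(T/2)+\frac12$, which gives (3). □

### 3.3 Count-Oriented Mechanisms

*Proof of Theorem 2.* For $0\le j<T$, define the score

$$S_j(\phi)=\sum_{i=0}^{T-1}k(j-i)\big(\phi((i+1)w)-\phi(iw)\big).$$

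*The consumers.* Let $k_j(i)=k(j-i)$ for $0\le i<T$, and let $k_j(-1)=k_j(T)=0$. Then

$$S_j(\phi)=\sum_{i=0}^{T}c_j(i)\,\phi(iw),\qquad c_j(i)=k_j(i-1)-k_j(i).$$

The sequence $k_j$ is nonnegative and nondecreasing for $i<j$, zero at $j$, and nonpositive and nondecreasing for $i>j$. Hence $c_j(i)\ge0$ for $i\in\{j,j+1\}$, and $c_j(i)\le0$ for all other $i$.

Give consumer $j$ the range $[jw,(j+1)w]$, unit penalties, and the prior $\rho(iw)=|c_j(i)|/\|c_j\|_1$. Her weighted error is a constant minus $S_j(\phi)/\|c_j\|_1$. So she wants to maximize $S_j$.

*What they require.* Let $\phi_j(x)=\frac12e^{-\epsilon\,\mathrm{dist}(x,[jw,(j+1)w])}$. This function is legal, because for values at most $\frac12$ the constraint on $\phi$ implies the constraint on $1-\phi$. For $i\ne j$, the difference $\phi_j((i+1)w)-\phi_j(iw)$ has the sign of $j-i$ and magnitude

$$\tfrac12(e^{\epsilon w}-1)e^{-\epsilon w|j-i|}\ge\tfrac12\epsilon w\,e^{-\epsilon wT}.$$

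Suppose that the transformations $t_j$ serve the consumers, and let $\hat\phi_j$ be the induced functions. By (3),

$$\sum_jS_j(\hat\phi_j)\ge\sum_jS_j(\phi_j)\ge\frac{\epsilon wT}{\pi}\,e^{-\epsilon wT}(\ln T-2). \tag{4}$$

*What a private mechanism provides.* Let $D_i(r)=P_{(i+1)w}(r)-P_{iw}(r)$. Privacy gives

$$|D_i(r)|\le(e^{\eta w}-1)e^{\eta wi}P_0(r)\le\eta w\,e^{\eta wT}P_0(r).$$

Since $\sum_rD_i(r)=0$, we may subtract $\frac12$ from each $t_j$. Applying (2) to each output $r$ separately, we obtain

$$\sum_jS_j(\hat\phi_j)=\sum_r\sum_{i,j}k(j-i)D_i(r)\big(t_j(r)-\tfrac12\big)\le\frac{4G}{\pi^2}\,\eta wT\,e^{\eta wT}. \tag{5}$$

Comparing (4) with (5) proves the theorem. □

### 3.4 Other Mechanisms

A mechanism may know the $T$ consumers and output their answers jointly, as in Theorem 3 of [14]. Theorem 2 already covers this case, with $t_j$ reading off the $j$th answer.

A mechanism may also depend on the database and not only on the count. Suppose that its error at each count is measured on the worst database with that count. Choose databases $\tau_0,\dots,\tau_n$ such that $\tau_x$ has count $x$ and consecutive ones differ in one row. Restricting the mechanism to them gives a count-oriented mechanism with no larger budget or error. So Theorem 2 applies to it as well.

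## 4. A MATCHING MECHANISM FOR COUNT-RANGE QUERIES

**Theorem 3.** *Every workload of at most $m$ ranges, each of width at least $w$, is served by a mechanism with budget at most*

$$\epsilon\Big(\frac{\pi}{4G}\ln N+O\big((1+\ln N)^{3/4}\big)\Big),$$

*where the implied constant is absolute.*

The plan is to split a consumer's optimal function into a corner and a smooth part. The geometric mechanism supplies the smooth part cheaply. A second mechanism supplies the corners of all consumers at once.

### 4.1 Locating the Corners

The next lemma is a quantitative form of Theorem 1 of [14]. The first paragraph of its proof recovers that theorem.

**Lemma 4.** *Let $\epsilon\le1$. Every consumer with range $I$ has an optimal legal function that extends to a legal function $\phi$ on $\mathbb Z$, with margin $v$, for which the following holds. There are points $c,c+1\in I$ and numbers $a_c,a_{c+1}\ge0$ such that*

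$$\Delta\phi=Q-a_c\mathbf 1_c-a_{c+1}\mathbf 1_{c+1},\qquad|Q|\le2\epsilon^2v,\qquad a_c+a_{c+1}\le2\epsilon e^{4\epsilon}v(c).$$

*Proof.* Let $F(z)=\min\{e^\epsilon z,\,1-e^{-\epsilon}(1-z)\}$. This is an increasing bijection of $[0,1]$ with $F(z)\ge z$. A function $\phi$ is legal exactly when $\phi(x')\le F(\phi(x))$ for all adjacent $x,x'$. Take an optimal legal function $\phi_0$, and use iterates of $F$ to define

$$\psi_1(x)=F^{x-\theta_1}(\phi_0(\theta_1)),\qquad\psi_2(x)=F^{\theta_2-x}(\phi_0(\theta_2)),\qquad\phi=\min\{\psi_1,\psi_2\}.$$

All three functions are legal. Both $\psi_1$ and $\psi_2$ are at least $\phi_0$ on $I$. Also, $\psi_1\le\phi_0$ to the left of $I$, and $\psi_2\le\phi_0$ to its right. Hence $\phi$ is optimal. The difference $\psi_1-\psi_2$ is nondecreasing, is at most $0$ at $\theta_1$, and is at least $0$ at $\theta_2$. So for some $c\in[\theta_1,\theta_2-1]$, we have $\phi=\psi_1$ on $x\le c$ and $\phi=\psi_2$ on $x\ge c+1$.

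Both $F(z)-z$ and $z-F^{-1}(z)$ lie between $(1-e^{-\epsilon})\min\{z,1-z\}$ and $(e^\epsilon-1)\min\{z,1-z\}$. Since $e^\epsilon+e^{-\epsilon}-2\le2\epsilon^2$, we get $|\Delta\psi_i|\le2\epsilon^2\min\{\psi_i,1-\psi_i\}$. This proves the bound on $Q$ outside $\{c,c+1\}$.

At $b\in\{c,c+1\}$, the function $\phi$ touches one of the $\psi_i$ from below, so $\Delta\phi(b)\le2\epsilon^2v(b)$. With $a_b=(-\Delta\phi(b))_+$, we have $0\le Q(b)\le2\epsilon^2v(b)$. Finally, (1) gives

$$\begin{aligned}a_c+a_{c+1}&=\phi(c)-\phi(c-1)+\phi(c+1)-\phi(c+2)+Q(c)+Q(c+1)\\&\le(e^\epsilon-1+2\epsilon^2)(1+e^\epsilon)\,v(c)\le2\epsilon e^{4\epsilon}v(c).\qquad\square\end{aligned}$$

The position $c$ depends on the consumer. We now show that corners can be moved to a sparse set that depends only on the workload. The move raises the function inside the range, so it never hurts the consumer.

**Lemma 5.** *Let $0<\delta\le1/8$, and let $\ell\le1/\epsilon$ be a positive integer. For a workload as in Theorem 3, there is a finite set $Y$ with at most $3N/\delta$ points among any $\ell$ consecutive integers, for which the following holds. For each range $I$ of the workload and each $b\in I$, there is a function $R_b:\mathbb Z\to[0,\ell]$ that vanishes outside $I\cap[b-\ell,b+\ell]$ and satisfies*

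$$\Delta R_b=\mathbf 1_b-\sum_{y\in Y,\ |y-b|\le\ell}\gamma_{b,y}\mathbf 1_y,\qquad\sum_y|\gamma_{b,y}|\le1+8\delta .$$

*Proof.* Let $D_I$ be the smaller of $\ell$ and the width of $I$. Let $h_I$ be the largest power of two not exceeding $\max\{1,\delta D_I\}$, so that $h_I>\delta D_I/2$. Put $Y=\bigcup_I(I\cap h_I\mathbb Z)$.

Among $\ell$ consecutive integers, each range contributes at most $D_I/h_I+1\le3/\delta$ points, for a total of at most $3m/\delta$. All points of $Y$ are multiples of the smallest $h_I$, so the total is also at most

$$\frac{2\ell}{\delta\min\{w,\ell\}}+1\le\frac3\delta\max\Big\{1,\frac1{\epsilon w}\Big\}.$$

The smaller of these two bounds is $3N/\delta$.

If $h_I=1$, then $b\in Y$, and we take $R_b=0$ and $\gamma_{b,b}=1$. Otherwise $h_I\le\delta D_I$. By symmetry, assume that $\theta_2-b\ge D_I/2$. Let $y_1$ and $y_2$ be the first and last multiples of $h_I$ between $b$ and $b+D_I/2$. Then $y_2-y_1\ge D_I/4$, so $\gamma=(y_1-b)/(y_2-y_1)\le4\delta$. Take

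$$R_b(x)=(x-b)_+-(1+\gamma)(x-y_1)_++\gamma(x-y_2)_+ .$$

This function rises from $0$ at $b$ to $y_1-b$ at $y_1$, returns to $0$ at $y_2$, and vanishes elsewhere. Its coefficients are $\gamma_{b,y_1}=1+\gamma$ and $\gamma_{b,y_2}=-\gamma$. □

### 4.2 Producing the Corners

Equality in Lemma 2 is attained by a square wave. This suggests building the mechanism from square waves.

**Lemma 6.** *Let $M\ge1$ and $\nu=\frac{\pi}{4G}(\ln M+3)$. There are jointly distributed random signs $(U_a)_{a\in\mathbb Z}$ and $(U'_b)_{b\in\mathbb Z}$ such that*

$$\mathbb E\,U_aU'_b=\mathrm{sgn}(b-a)/\nu$$

*whenever $b-a$ is odd and $|b-a|\le2M$.*

*Proof.* Let $\varphi$ be uniform on $[0,2\pi)$. The function $\Lambda(z)=\mathbb E[\mathrm{sgn}\cos\varphi\cdot\mathrm{sgn}\sin(\varphi+z)]$ is the triangle wave. It equals $2z/\pi$ for $|z|\le\pi/2$, and

$$\Lambda(z)=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k\sin((2k+1)z)}{(2k+1)^2}.$$

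For odd $q>0$, we have $\sin(qu)/\sin u=1+2\sum_{j=1}^{(q-1)/2}\cos 2ju$. Its integral over $[0,\pi/2]$ is $\pi/2$, and the integral of its absolute value is $O(1+\ln q)$. We may therefore integrate the series term by term. For every odd $d$, this gives

$$\int_0^{\pi/2}\Lambda(d\,u)\,\frac{\mathrm du}{\sin u}=\frac{4G}{\pi}\,\mathrm{sgn}(d). \tag{6}$$

The measure $\mathrm du/\sin u$ is infinite, but we can replace it by a finite one. Let $u_0=\pi/(4M)$. For $|d|\le2M$ and $0\le u\le u_0$, we have $\Lambda(d\,u)=(u/u_0)\Lambda(d\,u_0)$. So for these $d$, (6) is unchanged if we replace the measure on $(0,u_0)$ by an atom at $u_0$ of mass

$$\int_0^{u_0}\frac{u\,\mathrm du}{u_0\sin u}\le\frac\pi2 .$$

The remaining mass is $\ln\cot(u_0/2)\le\ln(8M/\pi)$, so the total is less than $\ln M+3$. Add an atom at $0$, where $\Lambda$ vanishes, to make the total exactly $\ln M+3$.

Draw $u$ from the normalized measure, independently of $\varphi$. Put $U_a=\mathrm{sgn}\cos(\varphi+au)$ and $U'_b=\mathrm{sgn}\sin(\varphi+bu)$. Then $\mathbb E\,U_aU'_b=\mathbb E\,\Lambda((b-a)u)$, and the claim follows from (6). □

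For an integer $\ell\ge2$, define the *standard corner* at $y$ by

$$K_y(x)=\frac{1}{2(\ell-1)}\binom{(\ell-|x-y|)_+}{2}.$$

It has finite support, and

$$K_y(i+1)-K_y(i)=\frac1{2(\ell-1)}\cdot\begin{cases}(\ell-(y-i))_+&\text{if } i<y,\\-(\ell-(i+1-y))_+&\text{if } i\ge y.\end{cases} \tag{7}$$

Consequently,

$$0\le K_y\le\frac\ell4,\qquad|K_y(x\pm1)-K_y(x)|\le\frac12,\qquad|\Delta K_y+\mathbf 1_y|\le\frac1{2(\ell-1)}. \tag{8}$$

**Lemma 7.** *Let $Y$ be a finite set with at most $M$ points among any $\ell$ consecutive integers. Let $\nu$ be as in Lemma 6, and let $0<\beta<1/\ell$. There is a mechanism with budget $\beta/(1-\beta\ell)$ that, on count $x$, outputs numbers $(\hat K_y)_{y\in Y}$ satisfying*

$$\mathbb E\,\hat K_y=K_y(x),\qquad|\hat K_y|\le\frac{\nu\ell}{2\beta(\ell-1)}.$$

*Proof.* Let $r(i)=2\,|\{y\in Y:y\le i\}|$. Draw the signs of Lemma 6, and put $s_i=U_{r(i)}$ and $g_y=U'_{r(y)-1}$. Suppose that $y\in Y$ and $|i-y|<\ell$. Then $r(y)-1-r(i)$ is odd, has absolute value less than $2M$, and is positive exactly when $i<y$. So $\mathbb E\,s_ig_y$ equals $1/\nu$ if $i<y$, and $-1/\nu$ otherwise.

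Independently, draw a random partition of length $\ell$. For each block $J$ that meets $Y$, draw a conditionally independent sign $B_J$ with mean

$$\beta\sum_{i\in J,\ i<x}s_i .$$

If $y-1$ and $y$ lie in the same block $J$, output $\hat K_y=\frac{\nu\ell}{2\beta(\ell-1)}\,g_yB_J$. Otherwise output $\hat K_y=0$.

To check privacy, condition on $s$, $g$ and the partition, none of which depends on $x$. Replacing $x$ by $x+1$ affects only the sign $B_J$ with $x\in J$. Each of its two probabilities is at least $(1-\beta\ell)/2$ and changes by $\beta/2$. The ratio is thus at most $1+\beta/(1-\beta\ell)$ in either direction.

For the expectation, we have

$$\mathbb E\,\hat K_y=\frac{\nu\ell}{2(\ell-1)}\sum_{i<x}\mathbb E[s_ig_y]\,\Pr[\,i,\ y-1\text{ and }y\text{ lie in one block}\,].$$

The set $\{i,y-1,y\}$ has diameter $y-i$ if $i<y$, and diameter $i+1-y$ otherwise. By (7), the contribution of $i$ is exactly $K_y(i+1)-K_y(i)$. The sum telescopes to $K_y(x)$. □

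### 4.3 Multiple Consumers

*Proof of Theorem 3.* Let $L=\max\{\ln N,10^8\}$ and $\delta=L^{-1/4}\le1/100$.

Suppose first that $\epsilon>\delta^6$. Then $L=10^8$, since otherwise $\epsilon\le1/N=e^{-L}\le\delta^6$. So $\epsilon$ exceeds an absolute constant. By Proposition 1, the geometric mechanism with budget $\epsilon+\ln2=O(\epsilon)$ suffices. From now on, assume that $\epsilon\le\delta^6$.

*The deployed mechanism.* Set

$$\ell=\lceil\delta^5/\epsilon\rceil+1,\quad\sigma=\epsilon/\delta^3,\quad M=\lceil3e^L/\delta\rceil,\quad\nu=\tfrac{\pi}{4G}(\ln M+3),\quad\beta=(1+16\delta)\nu\epsilon .$$

These choices give

$$\ell-1\ge\frac{\delta^5}{\epsilon}\ge\frac1\delta,\qquad\epsilon\ell\le2\delta^5,\qquad\lambda\ge\frac{\epsilon^2}{\delta^6},\qquad\beta\ell\le2\epsilon L\ell\le4\delta. \tag{9}$$

Let $Y$ be the set of Lemma 5. Release the output $Z$ of the geometric mechanism with budget $\sigma$ and, independently, the numbers $\hat K_y$ of Lemma 7. The total budget is at most

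$$\sigma+\frac{\beta}{1-4\delta}=\epsilon\Big(\frac{\pi}{4G}L+O(L^{3/4})\Big),$$

which has the required form.

*The target function.* Fix a consumer whose range $I$ is in the workload. Take $\phi$, $v$, $Q$, $c$, $a_c$ and $a_{c+1}$ from Lemma 4. If $v$ vanishes somewhere, then $\phi$ is constant and a constant transformation induces it. So assume that $v>0$.

Using Lemma 5, put

$$R=a_cR_c+a_{c+1}R_{c+1},\qquad d_y=a_c\gamma_{c,y}+a_{c+1}\gamma_{c+1,y}.$$

Then

$$\Delta(\phi+R)=Q-\sum_{y\in Y}d_y\mathbf 1_y. \tag{10}$$

Since $R$ is nonnegative and vanishes outside $I$, it suffices to find a transformation that induces $\phi+R$.

Let $V=\bar v$. By the concavity of $\tanh$ on $[0,\infty)$,

$$\mathbb E\,e^{\epsilon|X|}=\frac{\tanh(\sigma/2)}{\tanh((\sigma-\epsilon)/2)}\le\frac{\sigma}{\sigma-\epsilon}=\frac1{1-\delta^3}.$$

Together with (1) and Jensen's inequality, this gives $(1-\delta^3)v\le V\le2v$. Averaging (1) gives $|V(x\pm1)-V(x)|\le2\epsilon V(x)$.

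The function $R$ and the coefficients $d_y$ vanish at distance more than $2\ell$ from $c$. Within that distance, $v(c)\le e^{4\delta^5}v(x)$ by (1) and (9). Lemmas 4 and 5 now give

$$0\le R\le5\delta^5v,\qquad\sum_y\frac{|d_y|}{V(y)}\le\frac{2\epsilon\,e^{4\epsilon+4\delta^5}(1+8\delta)}{1-\delta^3}\le2\epsilon(1+9\delta). \tag{11}$$

*The transformation.* Define

$$f=\phi+R-\sum_y\frac{d_y}{V(y)}\,VK_y,\qquad t=f^\sharp(Z)+v(Z)\sum_y\frac{d_y}{V(y)}\,\hat K_y .$$

The number $t$ is a function of the released output. By Lemmas 1 and 7 and independence, its expectation on count $x$ is

$$f(x)+V(x)\sum_y\frac{d_y}{V(y)}K_y(x)=\phi(x)+R(x).$$

It remains to prove that $0\le t\le1$. We show that $|t-\phi(Z)|\le v(Z)$.

The product rule for second differences is

$$\Delta(VK_y)(x)=V(x)\Delta K_y(x)+K_y(x)\Delta V(x)+\sum_{x'=x\pm1}\big(V(x')-V(x)\big)\big(K_y(x')-K_y(x)\big).$$

Lemma 1 gives $V^\sharp=v$. Hence, by (8) and (9),

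$$\Big|(VK_y)^\sharp-\frac{V(y)}{\lambda}\mathbf 1_y\Big|\le\frac\ell4\,v+\frac V\lambda\Big(\frac1{2(\ell-1)}+2\epsilon\Big)\le\frac v\epsilon\Big(\frac{\delta^5}2+\delta+4\delta^6\Big)\le\frac{2\delta}{\epsilon}\,v. \tag{12}$$

By (10), the point masses in $(\phi+R)^\sharp$ are exactly those subtracted in (12), with weights $d_y/V(y)$. That is,

$$f^\sharp-\phi=R-\frac Q\lambda-\sum_y\frac{d_y}{V(y)}\Big((VK_y)^\sharp-\frac{V(y)}\lambda\mathbf 1_y\Big).$$

Using Lemma 4, (9), (11) and (12), we get

$$|f^\sharp-\phi|\le\big(5\delta^5+2\delta^6+4\delta(1+9\delta)\big)v\le5\delta v. \tag{13}$$

Finally, $\ell/(\ell-1)\le1+\delta$, so Lemma 7 and (11) give

$$\Big|\sum_y\frac{d_y}{V(y)}\hat K_y\Big|\le\frac{(1+9\delta)(1+\delta)}{1+16\delta}\le1-5\delta, \tag{14}$$

where the last step uses $\delta\le1/100$. By (13) and (14), $|t-\phi(Z)|\le v(Z)$. Thus $t$ is a transformation, and the consumer is served. □

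## 5. RELATED WORK

Differential privacy is due to Dwork et al. [6]. Universal optimality for counts was proved by Ghosh et al. [8] for Bayesian consumers, and by Gupte and Sundararajan [9] for minimax consumers. Brenner and Nissim [2] ruled it out for sums and histograms, and asked for useful relaxations. Wang et al. [13] study colluding analysts who ask one query at different privacy levels.

The closest work is that of Zeng et al. [14]. We take from it the model, the form of the optimal legal functions, the four-point consumer in Proposition 1, and the chain argument in Section 3.4. D'Oliveira et al. [4] describe optimal binary mechanisms on general graphs of databases. Lemma 1 underlies the description in [9] of what can be derived from the geometric mechanism, and Hillebrand et al. [10] state it as an unbiased estimator. We know of no earlier lower bound on the budget for serving count-range consumers that is an unbounded multiple of $\epsilon$.

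The logarithm in Theorem 1 comes from the sign matrix of the greater-than relation. Testing that matrix against a Hilbert kernel goes back to Kwapień and Pełczyński [11]. Srinivasan and Yehudayoff [12] combined this test with a Fourier representation to show that the $T\times T$ matrix has discrepancy $(1+o(1))\pi/(2\ln T)$ for complex test vectors. Lemmas 3 and 6 follow the same two-sided plan. Pure privacy calls for real signs, however, and this changes the constant. Indeed, for even $T\ge4$, these two lemmas place the discrepancy for $\pm1$ test vectors between $4G/(\pi(\ln T+3))$ and $4G/(\pi(\ln T-2))$. The constant $8G/\pi^2$ is known from the sharp conjugate function inequalities of Davis [3] and Bennett [1].

Triangular matrices also arise in private continual counting [7], where many different counts are released. Here there is only one count, and the matrix comes from the differing needs of its consumers.

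## 6. CONCLUSION

We have determined the leading term of the budget needed to give all consumers of a count-range workload their optimal $\epsilon$-private utility. For one predicate and pure differential privacy, the worst-case cost is $\frac{\pi}{4G}\epsilon\ln N$ to first order. Thus no constant multiple of $\epsilon$ overcomes the impossibility result of [14] for all workloads. A logarithmic multiple does, and for small $\epsilon$ this is asymptotically far less than the geometric mechanism needs.

The second-order term remains open. Our bounds place it between $-O(\epsilon\ln\ln N)$ and $O(\epsilon\ln^{3/4}N)$, and the constants in the upper bound are large and have not been optimized. The exact cost of serving all consumers of a single range, which we have shown to be $O(\epsilon)$, is also open.
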